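\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}[1]{\langle #1 \rangle}
\newcommand{\qandq}{\quad \text{and} \quad}

\begin{document}

\title[Maximality and generators]{Maximality and generators of the nowhere coexpanding functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f:\R \to \R$ be continuous and strictly monotone. We prove that compositions of $f$ with affine functions approximate every continuous monotone function, unless $f$ is nowhere coexpanding and has no critical points. For $f$ in this exceptional family, we give a necessary and sufficient condition for the compositions to be dense in the family. The ELU function satisfies the condition, and $\tanh$ does not.
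\end{abstract}

\maketitle

\section*{Lead paragraph}

{\bfseries
A neural network with one neuron in each layer is a composition of affine functions and copies of one activation function. \cite{CHT} observed that many activation functions belong to their family $\F$ of nowhere coexpanding functions, which is closed under composition, and suggested that this limits what the network can approximate. We ask whether $\F$ is the only obstruction of this kind, and how much of $\F$ a given activation function can reach. Among continuous, strictly monotone functions, we show that the members of $\F$ without critical points are exactly those which fail to generate all the others. No smoothness is assumed. We then characterise the functions which generate every member of $\F$ without critical points, in terms of how their Schwarzian derivative concentrates. Section \ref{sec:examples} applies both results to the common activation functions.
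}

\section{Statement of main results}

Let $\M$ be the set of continuous, strictly monotone functions $\R \to \R$, with the topology of locally uniform convergence. These functions need not be surjective. We call $\G \subset \M$ a {\bf class} if it contains the non-constant affine functions, is closed under composition, and is a closed subset of $\M$. For $\A \subset \M$, let $\gen{\A}$ be the smallest class containing $\A$. Since composition is continuous, $\gen{\A}$ is the closure of the set of finite compositions of members of $\A$ and non-constant affine functions. We write $\gen{f}$ when $\A = \{f\}$.

Following \cite{CHT}, a $C^1$ function $f$ without critical points is {\bf nowhere coexpanding} if
\[
\chi_f(x,y) \coloneqq \frac{f'(x) f'(y) (x-y)^2}{(f(x)-f(y))^2} \leq 1
\]
for all $x \neq y$. Let $\F_0$ be the set of such functions on $\R$. The family $\F$ of that paper also allows critical points, and imposes the inequality on each interval between them.

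\begin{theorem} \label{thm:maximal}
The set $\F_0$ is a class, and it contains every class other than $\M$. In particular, a function $f \in \M$ satisfies $\gen{f} = \M$ if and only if $f \notin \F_0$.
\end{theorem}

The equality $\gen{f} = \M$ was known for the leaky ReLU function \citep{DLJC}. For non-affine analytic $f$, \cite{SKHP} showed that the compositions approximate a single step. Arguments for narrow networks usually start from a point where $f$ has a non-zero derivative \citep{KL}, whereas Theorem \ref{thm:maximal} also covers singular functions. Its closest relative for groups is the theorem of \cite{GM} that $\mathrm{PSL}(2,\R)$ is a maximal closed group of orientation-preserving circle homeomorphisms.

Next we look inside $\F_0$. For $f \in \F_0$, the function $k_f \coloneqq |f'|^{-1/2}$ is convex (Lemma \ref{lem:cross}). We may therefore define the {\bf Schwarzian measure}
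\[
\mu_f \coloneqq k_f'' / k_f,
\]
which is non-negative and locally finite. When $f$ is $C^3$, it equals $-\frac12 S_f(x)\,dx$, where $S_f$ is the Schwarzian derivative. Given a bounded open interval $J$ and $0 < \eps < 1$, let $\eps J$ be the concentric open interval of length $\eps |J|$. We call $J$ an {\bf $\eps$-spike} of $f$ if
\begin{equation} \label{eq:spike}
|J|\, \mu_f(J) < \eps \qandq \mu_f(J \setminus \eps J) < \eps\, \mu_f(J).
\end{equation}
The conditions become stronger as $\eps$ decreases.

\begin{theorem} \label{thm:generators}
A set $\A \subset \F_0$ satisfies $\gen{\A} = \F_0$ if and only if, for every $\eps \in (0,1)$, some member of $\A$ has an $\eps$-spike.
\end{theorem}

The two theorems single out $\M$ and $\F_0$ as the only classes containing a function which is not $C^2$.

\begin{theorem} \label{thm:regular}
Let $\G$ be a class other than $\M$ and $\F_0$. Then there is $\alpha > 0$ such that every member of $\G$ is $C^2$, with locally $\alpha$-H\"older second derivative. Moreover, some class lies strictly between $\G$ and $\F_0$.
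\end{theorem}

Sections \ref{sec:fixed} and \ref{sec:cross} establish Theorem \ref{thm:maximal}, and Section \ref{sec:measure} establishes Theorems \ref{thm:generators} and \ref{thm:regular}.

\section{Fixed points and transitivity} \label{sec:fixed}

In this section and the next, $\G$ is a fixed class. A function has $n$ {\bf sign changes} if there are points $t_0 < \dots < t_n$ at which its values are non-zero and alternate in sign. Let $N(\G)$ be the supremum of the number of sign changes of $g - \ell$, over all $g \in \G$ and all affine $\ell$. If $g - \ell$ has $n \geq 2$ sign changes, then $\ell^{-1} \circ g$ is an increasing member of $\G$, and $\ell^{-1} \circ g - \id$ also has $n$ sign changes.

\begin{proposition} \label{prop:four}
If $N(\G) \geq 4$, then $\G = \M$.
\end{proposition}

The proof gains control of one point at a time. Let $X_m \coloneqq \{x \in \R^m : x_1 < \dots < x_m\}$, and let functions act on $\R^m$ coordinatewise. For $x, y \in X_m$, write $x \leadsto y$ if $y$ lies in the closure of $\{g(x) : g \in \G\}$. This relation is transitive. We say $\G$ is {\bf $m$-transitive} if $x \leadsto y$ for all $x, y \in X_m$.

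For $m \geq 3$, call $x \in X_m$ {\bf free} if there is $(a_1, a_3, \dots, a_m) \in X_{m-1}$ such that
\[
x \leadsto (a_1, z, a_3, \dots, a_m) \quad \text{for every } z \in (a_1, a_3).
\]
To prove that $x$ is free, we may first replace it by its image under any increasing member of $\G$.

\begin{lemma} \label{lem:free}
If $\G$ is $(m-1)$-transitive and every $x \in X_m$ is free, then $\G$ is $m$-transitive.
\end{lemma}

\begin{proof}
Let $x, y \in X_m$, and take $a$ as in the definition. Choose $h \in \G$ with $h(a)$ as close as we like to $(y_1, y_3, \dots, y_m)$. Then $h(a_1) < y_2 < h(a_3)$, so $y_2 = h(z)$ for some $z \in (a_1, a_3)$. Hence $x \leadsto (h(a_1), y_2, h(a_3), \dots, h(a_m))$, and in the limit $x \leadsto y$.
\end{proof}

To free the point $x_2$, we place it near a repelling fixed point and iterate. \cite{SKHP} use such an iteration to produce a step. Here we must also keep the remaining points apart, and the simplest way is to give each its own attracting fixed point. Attraction and repulsion are meant in the topological sense.

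\begin{lemma} \label{lem:many}
Let $m \geq 3$. If $\G$ is $(m-1)$-transitive and $N(\G) \geq 2m-2$, then every $x \in X_m$ is free.
\end{lemma}

\begin{proof}
Take an increasing $g \in \G$ such that $g - \id$ has $2m-2$ sign changes in a compact interval. On this interval $g - \id$ is continuous and of bounded variation, so almost all of its level sets are finite, by Banach's indicatrix theorem. It also has only countably many local extreme values. After adding a small constant to $g$, we may therefore assume that the fixed points in the interval are finite in number and alternately attracting and repelling. There are at least $2m-2$ of them. Thus there are consecutive fixed points $p < r < q$ with $r$ repelling, followed by attracting fixed points $a_4 < \dots < a_m$.

By $(m-1)$-transitivity, we may assume that $x_1$ and $x_3$ are very close to $r$, and that $x_j$ is very close to $a_j$ for $j \geq 4$. Then $x_2$ is also close to $r$. After a small translation, we have $p < x_1 < x_2 = r < x_3 < q$, and each $x_j$ with $j \geq 4$ lies in the basin of $a_j$.

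Let $z \in (p,q)$. Since $g^{-n}(z) \to r$, the translations $A_n$ taking $r$ to $g^{-n}(z)$ tend to the identity. Therefore
\[
g^n(A_n(x)) \to (p, z, q, a_4, \dots, a_m). \qedhere
\]
\end{proof}

If $N(\G)$ is finite, the supply of attracting fixed points runs out. In that case we gain some smoothness instead. We use the following theorem of \cite{ABLP}: {\em a continuous function on a compact interval which agrees with each affine function at only finitely many points is convex or concave on some subinterval.}

Call a fixed point $c$ of $g$ {\bf linearisable} if $g'(c)$ exists and lies in $(0,\infty) \setminus \{1\}$, and there is an increasing local homeomorphism $\phi$ with $\phi(c) = 0$, $\phi'(c) = 1$, and $\phi \circ g = g'(c)\, \phi$ near $c$.

\begin{lemma} \label{lem:linear}
If $4 \leq N(\G) < \infty$, then some increasing $g \in \G$ has four consecutive linearisable fixed points $p < r < q < b$, with $p, q$ attracting and $r, b$ repelling.
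\end{lemma}

\begin{proof}
Write $N = N(\G)$. Choose an increasing $g \in \G$, points $t_0 < \dots < t_N$, and $\eta > 0$ such that $\psi \coloneqq g - \id$ alternates in sign at the $t_j$ and $|\psi(t_j)| > \eta$.

First, every interval has a subinterval on which $g$ is convex or concave. To see this, consider a compact interval containing no subinterval on which $g$ is affine. If some $g - \ell$ had infinitely many zeros there, it would take values of one sign at arbitrarily many points separated by zeros. Adding a small constant to $\ell$ would then give more than $N$ sign changes. Hence the theorem quoted above applies.

Second, $\psi$ takes each value $s \in (-\eta, \eta)$ exactly once in $[t_{j-1}, t_j]$. Indeed, suppose $\psi(x) = \psi(y) = s$ at two points of this interval. For small $\delta$ of the appropriate sign, the function $\psi(t) - s - \delta(2t - x - y)$ has $N+2$ sign changes, which is impossible. Denote the unique solution by $c_j(s)$. Then $c_j$ is a homeomorphism from $(-\eta, \eta)$ onto an open interval, on which $\psi$ is strictly monotone.

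By these two facts, there is an open interval $T \subset (-\eta,\eta)$ such that $g$ is convex or concave on each $c_j(T)$. On an open interval, a strictly monotone function which is convex or concave is locally bi-Lipschitz, and its right derivative is differentiable almost everywhere. This applies to both $g$ and $\psi$. For almost every $s \in T$, each of the points $c = c_j(s)$ therefore satisfies
\[
g'(x) = \lambda + O(|x-c|) \quad \text{as } x \to c, \qquad \lambda = g'(c) \in (0,\infty) \setminus \{1\},
\]
where $g'$ denotes the right derivative. Fix such an $s$ and replace $g$ by $g - s$.

If $\lambda < 1$, orbits near $c$ converge to $c$ geometrically. The logarithm of $\lambda^{-n} (g^n)'(x)$ then converges uniformly near $c$ and is $O(|x-c|)$. Hence $\lambda^{-n}(g^n - c)$ converges to a linearising function $\phi$, as in the classical argument of Koenigs. If $\lambda > 1$, apply this to $g^{-1}$. We now have $N$ consecutive linearisable fixed points of alternating type. Take four consecutive ones, and replace $g$ by $x \mapsto -g(-x)$ if the first is repelling.
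\end{proof}

We can now store any number of points near a single attracting fixed point, and recover them later at a repelling one.

\begin{lemma} \label{lem:few}
Let $m \geq 4$. If $\G$ is $(m-1)$-transitive and $4 \leq N(\G) < \infty$, then every $x \in X_m$ is free.
\end{lemma}

\begin{proof}
Take $g$ from Lemma \ref{lem:linear}, and put $\lambda = g'(p) < 1$ and $\Lambda = g'(b) > 1$. Say that a sequence $x^n \in X_m$ of images of $x$ under $\G$ is {\em good} if $(x^n_1, \dots, x^n_4)$ converges in $X_4$ and there are constants $0 = d_4 < \dots < d_m$ with
\[
x^n_j - x^n_4 = \lambda^n (d_j + o(1)) \quad \text{for } 4 \leq j \leq m.
\]
A good sequence stays good if we apply affine functions converging to an increasing affine function. If $x^n_4 = b$ for all $n$, it also stays good under $g$.

The function $h(t) \coloneqq -g(-t)$ has repelling fixed points $-b, -r$ and attracting fixed points $-q, -p$. By $(m-1)$-transitivity and a small affine correction, we may assume that $x_1 = -b$, that $x_3 = -r$, and that $x_4, \dots, x_m$ are close to $-p$. Then $h^n(x_2) \to -q$, and the linearisation at $-p$ shows that $h^n(x)$ is good.

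Normalise this sequence affinely so that $x^n_1 = q$ and $x^n_4 = b$. Applying a fixed iterate of $g$ leaves these two coordinates alone, and brings $\lim x^n_2$ as close to $q$ as we like. Now normalise again, so that $x^n_2 = r$ and $x^n_4 = b$. If the iterate was high enough, we obtain a good sequence with
\[
p < \lim x^n_1 < r < \lim x^n_3 < b.
\]

Let $\phi$ linearise $g$ at $b$. Passing to a subsequence, choose integers $l_n \to \infty$ with $\Lambda^{l_n} \lambda^n \to \theta > 0$, where $\theta$ is so small that $\phi^{-1}([0, \theta d_m])$ lies inside the neighbourhood on which the linearisation holds. Given $z \in (p,q)$, let $A_n$ be the affine function which fixes $b$ and takes $r$ to $g^{-l_n}(z)$. Then $A_n \to \id$, and so
\[
g^{l_n}(A_n(x^n)) \to \big(p, z, q, \phi^{-1}(\theta d_4), \dots, \phi^{-1}(\theta d_m)\big).
\]
The limit lies in $X_m$, and only its second coordinate depends on $z$.
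\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:four}]
The affine functions make $\G$ $2$-transitive. We pass from $m-1$ to $m$ by Lemma \ref{lem:free}, using Lemma \ref{lem:many} if $m = 3$ or $N(\G) = \infty$, and Lemma \ref{lem:few} otherwise. Thus an increasing $f \in \M$ can be approximated on any finite set by increasing members of $\G$. By monotonicity and the continuity of $f$, approximation on a fine grid gives uniform approximation on a compact interval. Hence $f$ and $-f$ lie in $\G$.
\end{proof}

\section{Cross-ratios and M\"obius functions} \label{sec:cross}

This section treats the classes with $N(\G) \leq 3$ and completes the proof of Theorem \ref{thm:maximal}. We use the {\bf cross-ratio}
\[
[a,b,c,d] \coloneqq \frac{(c-b)(d-a)}{(b-a)(d-c)}.
\]
The first lemma is classical in substance; see \cite{L34} and \cite{dMvS}. We prove it because we need it for functions which are only assumed continuous.

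\begin{lemma} \label{lem:cross}
For a continuous, strictly monotone function $f$ on an open interval, the following are equivalent.
\begin{enumerate}
\item $f$ is $C^1$, has no critical points, and $\chi_f \leq 1$.
\item $f$ is $C^1$, has no critical points, and $k_f$ is convex.
\item $[f(a),f(b),f(c),f(d)] \geq [a,b,c,d]$ whenever $a<b<c<d$.
\end{enumerate}
Further, if $f \in \M$ always satisfies the reverse of the inequality in (3), then $f$ is affine.
\end{lemma}

\begin{proof}
Assume $f$ is increasing. Let $\ell$ be the chord of $k_f$ over $[x,y]$. Then
\[
f(y) - f(x) = \int_x^y k_f^{-2} \qandq (y-x)\sqrt{f'(x)f'(y)} = \int_x^y \ell^{-2}.
\]
So (2) implies (1). If $k_f$ is not convex, then $k_f > \ell$ on $(x,y)$ for some $x < y$, and (1) fails. The identity
\[
\int_a^b \!\! \int_c^d \frac{\chi_f(x,y)}{(x-y)^2}\,dy\,dx = \log\left(1 + \frac{1}{[f(a),f(b),f(c),f(d)]}\right),
\]
applied to $f$ and to $\id$, shows that (1) implies (3).

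Assume (3). For fixed $d$, it says that $1/(f(d)-f(x))$ is a convex function of $1/(d-x)$ on $x<d$. For fixed $a$, it says that $1/(f(a)-f(x))$ is a concave function of $1/(a-x)$ on $x>a$. The one-sided derivatives of $f$ are therefore finite, positive and equal. A differentiable convex function is $C^1$, so $f$ is $C^1$. Letting $b \to a$ and $c \to d$ in (3) gives $\chi_f(a,d) \leq 1$.

In the last case $f^{-1}$ satisfies (3), so $f$ is $C^1$ and $\chi_f \geq 1$. The chord argument now shows that $k_f$ is concave. A positive concave function on $\R$ is constant.
\end{proof}

To test cross-ratios we need M\"obius functions, which we obtain as flows. Studying a semigroup of interval maps through its cone of infinitesimal generators is an idea of \cite{L64}. For a compact interval $J$, put
\[
d_J(u) \coloneqq \inf_{g \in \G} \max_J |u - g|.
\]
Let $u$ and $v$ be continuous functions on an open interval $I$. We say $u$ is {\bf attainable} if $d_J(u) = 0$ for every compact $J \subset I$. Compositions of attainable functions are attainable where they are defined. We say $v$ is {\bf tangent} if, for every compact $J \subset I$,
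\[
\liminf_{t \to 0^+} \ d_J(\id + tv)/t = 0.
\]

\begin{lemma} \label{lem:tangent}
The tangent functions on $I$ form a convex cone, which contains the affine functions and is closed under locally uniform limits. If $v$ is tangent and $a > 0$, then $v(ax+b)$ is tangent on its domain. If $v$ is tangent and locally Lipschitz, then for $t > 0$ the time-$t$ map of $\dot x = v(x)$ is attainable on its domain.
\end{lemma}

\begin{proof}
We first show that the lower limit is a limit. Let $J' \subset I$ be a compact neighbourhood of $J$, let $\omega$ be the modulus of continuity of $v$ on $J'$, and let $C = 1 + \max_{J'}|v|$. Fix a small $t > 0$. There are arbitrarily small $s, \eta > 0$ and $g \in \G$ with $|g - \id - sv| \leq \eta s$ on $J'$. With $n = \lfloor t/s \rfloor$, the first $n$ iterates of $g$ move points of $J$ by at most $Ct$. Hence
\[
|g^n - \id - tv| \leq t\,\omega(Ct) + \eta t + Cs \quad \text{on } J,
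\]
and so $d_J(\id + tv) \leq t\,\omega(Ct) = o(t)$.

The composition of $\id + tv + o(t)$ with $\id + tw + o(t)$ is $\id + t(v+w) + o(t)$, which gives the cone property. Affine functions are clearly tangent. Closedness follows from $d_J(\id + tv) \leq d_J(\id + tw) + t \max_J|v-w|$, and conjugation by $ax+b$ gives the second claim. Finally, choose $g_n \in \G$ equal to $\id + (t/n) v + o(1/n)$ on a compact neighbourhood of the trajectories which start in $J$ and run for time $t$. The error estimate for Euler's method shows that the $n$th iterate of $g_n$ converges uniformly on $J$ to the time-$t$ map.
\end{proof}

\begin{lemma} \label{lem:mobius}
Suppose that on some open interval a function $f \in \G$ is $C^1$, convex or concave, and not affine. Then every M\"obius function is attainable on every open interval which avoids its pole.
\end{lemma}

\begin{proof}
After reflections, $f$ is increasing and convex on the interval, so $f' > 0$ there. The measure $f''$ is non-zero and has no atoms. Repeated bisection gives a point $c$ at which $\nu(r) \coloneqq f'(c+r) - f'(c-r)$ is not $o(r)$. In particular $\nu(r)$ is not $O(r^2)$, so there are $r_n \to 0$ with $0 < \nu(2r_n) \leq 4\nu(r_n)$. Put $t_n = \nu(r_n)/f'(c)$, which tends to zero, and write
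\[
\frac{f(c + r_n x) - f(c)}{r_n f'(c)} = x + t_n v_n(x).
\]
On $(-2,2)$, each $v_n$ is convex, with $v_n(0) = 0$, $|v_n'| \leq 4$, and $v_n'(1) - v_n'(-1) = 1$. A subsequence converges uniformly to a tangent function which is convex and not affine.

By Lemma \ref{lem:tangent}, convolution with a narrow, non-negative bump function gives a smooth tangent function $w$ on a smaller interval, with $w''(y) > 0$ at some point $y$. The functions
\[
r^{-2}\big(w(y + rx) - w(y) - rx\,w'(y)\big)
\]
are tangent and converge to $w''(y)x^2/2$ as $r \to 0^+$. Thus $x^2$ is tangent on $\R$, and its time-one map $x/(1-x)$ is attainable on $(-\infty,1)$. Composing with affine functions on both sides gives either branch of any non-affine M\"obius function.
\end{proof}

\begin{lemma} \label{lem:convex}
If $N(\G) \leq 3$, then every non-affine $f \in \G$ satisfies the hypothesis of Lemma \ref{lem:mobius}.
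\end{lemma}

\begin{proof}
Call an open interval {\em bad} if $f$ is neither convex nor concave on it. Over a bad interval, some polygon inscribed in the graph has two adjacent corners which turn in opposite directions. Tilting the edge between them slightly about its midpoint gives an affine $\ell$ such that $f - \ell$ has three sign changes in the interval.

Suppose there are five disjoint bad intervals. Three of them, $J_1 < J_2 < J_3$, have the same pattern of signs, which we may take to be $-,+,-,+$ by negating $f$. Let $\ell_i$ be the affine function for $J_i$, and let $a_i < b_i < c_i$ be zeros of $f - \ell_i$ in $J_i$. Since no small shift of $\ell_i$ can give a fourth sign change, $f < \ell_i$ to the left of $J_i$ and $f > \ell_i$ to its right.

Let $\ell$ agree with $f$ at $b_1$ and $b_2$. Then $\ell - \ell_1$ and $\ell - \ell_2$ are strictly increasing, so $f - \ell$ has signs $+,-,+,-$ at $a_1, c_1, a_2, c_2$. As before, this forces $f(b_3) < \ell(b_3)$. The second divided difference of $f$ at $b_1, b_2, b_3$ is therefore negative. The same argument shows that $f(b_1)$ lies above the line through the graph at $b_2$ and $b_3$, so the divided difference is positive. This is a contradiction.

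Hence all but at most four points have a neighbourhood on which $f$ is convex or concave. If $f$ is affine on all of these neighbourhoods, it is piecewise affine and has a corner. In either case, $f$ is convex or concave, and not affine, on some open interval.

It remains to exclude a corner in this interval. Rescaling about a corner shows that $\G$ contains a function $L$ equal to $x$ for $x \leq 0$ and to $\lambda x$ for $x \geq 0$, where $0 < \lambda \neq 1$. It then contains $L^{-1}(x) = -L(-x)/\lambda$. By composing these with translations, we obtain a function whose slope alternates between $1$ and $\lambda$ on many consecutive unit intervals. Its graph crosses a line of slope $(1+\lambda)/2$ more than three times, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
Condition (3) of Lemma \ref{lem:cross} is preserved by compositions and by limits in $\M$, so $\F_0$ is a class. Let $\G \neq \M$ be a class, and let $f \in \G$ be increasing and not affine. Proposition \ref{prop:four} gives $N(\G) \leq 3$. By Lemmas \ref{lem:mobius} and \ref{lem:convex}, M\"obius functions are attainable. For $x \in X_4$, put
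\[
D(x) \coloneqq [f(x_1),f(x_2),f(x_3),f(x_4)] - [x_1,x_2,x_3,x_4].
\]
Let $\Omega$ be the set of $x \in X_4$ such that $f$ is not M\"obius on $[x_1,x_4]$. Then $D = 0$ off $\Omega$. Any two points of $\Omega$ can be joined within $\Omega$, by moving their outer coordinates outwards to common values and then moving the inner ones.

Suppose $D(x) = 0$ for some $x \in \Omega$. There is then a M\"obius function $M$, with no pole in $f([x_1,x_4])$, such that $u \coloneqq M \circ f$ fixes all four points. Choose $y \in (x_1,x_4)$ with $u(y) \neq y$. Assign alternating signs to the five points $x_1, \dots, x_4, y$, taken in increasing order, so that $y$ receives the sign of $u(y) - y$. The two neighbours of $y$ receive the same sign. The signs at $x_1, \dots, x_4$ therefore change only twice, and are the signs of some quadratic polynomial $Q$.

The time-$t$ map $M_t$ of $\dot x = Q(x)$ is M\"obius, and for small $t > 0$ the function $M_t \circ u - \id$ has four sign changes. Since $M_t \circ u$ is attainable near $[x_1,x_4]$, this contradicts $N(\G) \leq 3$.

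Thus $D$ does not vanish on $\Omega$, so either $D \geq 0$ everywhere or $D \leq 0$ everywhere. As $f$ is not affine, Lemma \ref{lem:cross} rules out the second case and gives $f \in \F_0$.
\end{proof}

\section{The Schwarzian measure} \label{sec:measure}

In this section, we follow the Schwarzian measure through a long composition. The measures of the factors add and cannot cancel, so an atom can appear in the limit only if some factors are already close to having one.

\begin{lemma} \label{lem:measure}
Let $f$, $g$ and $f_n$ be nowhere coexpanding functions without critical points, defined on open intervals.
\begin{enumerate}
\item Where $g \circ f$ is defined, $\mu_{g \circ f} = \mu_f + f^*\mu_g$, with
\[
f^*\mu(E) \coloneqq \int_{f(E)} |f' \circ f^{-1}|\,d\mu.
\]
\item If $\mu_f = \mu_g$ on an open interval, then $g = M \circ f$ there for a M\"obius function $M$.
\item If $f_n \to f$ locally uniformly, then $\mu_{f_n} \to \mu_f$ vaguely.
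\end{enumerate}
\end{lemma}

\begin{proof}
By reflection, assume all the functions are increasing. We have $k_{g \circ f} = k_f \cdot (k_g \circ f)$, and so almost everywhere
\[
k_{g \circ f}' = k_f' \cdot (k_g \circ f) + (k_g' \circ f)/k_f.
\]
Differentiate again in the sense of measures. The two terms containing $k_f' \cdot (k_g' \circ f)$ cancel, and division by $k_{g \circ f}$ gives (1).

In (2), the Wronskian $k_g' k_f - k_g k_f'$ is a constant $\beta$. Hence $k_g/k_f = \gamma + \beta f$ for a constant $\gamma$, and $g' = f'/(\gamma + \beta f)^2$.

If differentiable convex functions converge to a $C^1$ function, their derivatives converge locally uniformly. Applied to the convex functions in the proof of Lemma \ref{lem:cross}, this shows that $k_{f_n} \to k_f$ locally uniformly. The non-negative measures $k_{f_n}''$ then converge vaguely to $k_f''$, and (3) follows.
\end{proof}

With $x_+ \coloneqq \max(x,0)$ and $t > 0$, define
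\[
e_t(x) \coloneqq \frac{x}{1 + t x_+}.
\]
This is the identity glued to a M\"obius function, in the manner of \cite{CHT}. It is the time-$t$ map of $\dot x = -x_+^2$. Since $k_{e_t} = 1 + t x_+$, it lies in $\F_0$ and its Schwarzian measure is the point mass $t\delta_0$.

\begin{lemma} \label{lem:spread}
Let $\eps \leq 1/8$ and $J = (-1,1)$. Suppose $g = f_n \circ \dots \circ f_1$, where each $f_j \in \F_0$ has no $\eps$-spike. If $\mu_g(J) < \eps$, then
\[
\mu_g(J \setminus \eta J) \geq \frac{\eps}{81}\, \mu_g(\eta J), \quad \text{where } \eta = \frac{\eps}{162}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:measure}, $\mu_g$ is the sum over $j$ of the measures $\nu = u^*\mu_f$, where $f = f_j$ and $u = f_{j-1} \circ \dots \circ f_1$. It suffices to prove the inequality for each $\nu$. Note that $\nu \leq \mu_g$ and $\mu_u \leq \mu_g$.

We first bound the distortion of $u$. Let $k = k_u$, let $K = \sup_J k$, and let $\ell$ be a supporting line of $k$ at $0$. The slope of $k$ varies by at most $K\mu_u(J) \leq K/8$ on $J$, so $\ell \leq k \leq \ell + K/8$ there. In particular $\ell \geq -K/8$ on $J$. Since $\ell(x) = 2k(0) - \ell(-x)$, we get $K \leq 2k(0) + K/4$, and so $K \leq 8k(0)/3$. For $|x| < 1/2$,
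\[
k(x) \geq \ell(x) = \frac{k(0) + \ell(2x)}{2} \geq \frac{k(0)}{3}.
\]
Writing $s = |u'(0)|$, we conclude that $s/9 \leq |u'| \leq 9s$ on $\frac12 J$.

Let $T$ be the open interval of length $s/9$ centred at $u(0)$. Then $T \subset u(\frac12 J)$ and $u(\eta J) \subset \eps T$. Moreover $|T|\,\mu_f(T) \leq \nu(J) < \eps$. As $T$ is not an $\eps$-spike of $f$,
\[
\nu(J \setminus \eta J) \geq \frac{s}{9}\,\mu_f(T \setminus \eps T) \geq \frac{\eps s}{9}\,\mu_f(T) \geq \frac{\eps}{81}\,\nu(\eta J). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generators}]
Put $\G = \gen{\A} \subset \F_0$ and $J = (-1,1)$. Suppose first that no member of $\A$ has an $\eps$-spike. We may assume $\eps \leq 1/8$. Affine functions have no spikes either. Fix $0 < t < \eps$. If compositions $g_n$ of members of $\A$ and affine functions converged to $e_t$, then by Lemma \ref{lem:measure} both $\mu_{g_n}(J)$ and $\mu_{g_n}(\eta J)$ would tend to $t$. This contradicts Lemma \ref{lem:spread}, so $e_t \notin \G$.

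Conversely, suppose there are spikes for every $\eps$. Then $\A$ contains a non-affine function $f$. The convex function $k_f$ is strictly monotone on some interval, so Lemma \ref{lem:mobius} shows that M\"obius functions are attainable.

Rescale a sequence of spikes affinely to $J$. By (\ref{eq:spike}), this gives $f_n \in \G$ whose Schwarzian measures $\mu_n$ on $J$ have masses $t_n > 0$ with $t_n \to 0$, and satisfy $\mu_n/t_n \to \delta_0$ weakly. For large $n$, the contraction principle gives a continuous solution of
\[
k_n(x) = 1 + \int_J (x-y)_+\, k_n(y)\,d\mu_n(y), \qquad x \in \overline{J}.
\]
It satisfies $k_n'' = k_n \mu_n$ and $k_n = 1 + t_n x_+ + o(t_n)$ uniformly. Therefore
\[
u_n(x) \coloneqq -1 + \int_{-1}^x k_n^{-2} = x - t_n x_+^2 + o(t_n).
\]
Since $u_n$ and $f_n$ have the same Schwarzian measure on $J$, Lemma \ref{lem:measure} shows that $u_n$ is attainable. Thus $-x_+^2$ is tangent on $J$, and by scaling it is tangent on $\R$. Lemma \ref{lem:tangent} now gives $e_t \in \G$ for all $t > 0$.

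Finally, let $g \in \F_0$ be increasing and let $I$ be a bounded open interval. Replace $k_g$ on $\overline I$ by a fine piecewise affine interpolant $k$, which is positive and convex. A primitive $u$ of $k^{-2}$ is then uniformly close to $g$ on $I$, and $\mu_u$ is a finite sum of point masses. By Lemma \ref{lem:measure}(1), post-composing with a translate of $e_t$ adds one point mass, whose position and size we may choose. Hence some $w \in \G$ has $\mu_w = \mu_u$ on $I$. By Lemma \ref{lem:measure}(2), $u$ is attainable. It follows that $g \in \G$.
\end{proof}

Every locally integrable $\rho \geq 0$ is the density of a Schwarzian measure. Indeed, the solution of $k'' = \rho k$ with $k(0) = 1$ and $k'(0) = 0$ is convex and at least $1$, so the primitives of $k^{-2}$ lie in $\F_0$.

\begin{proof}[Proof of Theorem \ref{thm:regular}]
By Theorems \ref{thm:maximal} and \ref{thm:generators}, $\G \subset \F_0$, and there is $\eps < 1/2$ such that no member of $\G$ has an $\eps$-spike. Fix $f \in \G$ and a compact set. All sufficiently short intervals $J$ centred in this set satisfy $|J|\,\mu_f(J) < \eps$, and hence $\mu_f(\eps J) \leq (1-\eps)\mu_f(J)$. Iterating gives
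\[
\mu_f(J) \leq C|J|^\alpha, \quad \text{where } \alpha = \frac{\log(1-\eps)}{\log \eps}.
\]
Thus $k_f'$ is locally $\alpha$-H\"older, and so is $f'' = \mp 2k_f'/k_f^3$.

Now take $0 < \beta < \alpha$ and $h \in \F_0$ with $\mu_h = |x|^{\beta-1}dx$. Then $h''$ is not $\alpha$-H\"older at $0$, so $h \notin \G$. The measure $\mu_h$ is doubling, so $\mu_h(J \setminus \frac12 J) \geq c\,\mu_h(J)$ for some $c > 0$ and all $J$. Hence $h$ has no $\eps'$-spike for small $\eps'$, and Theorem \ref{thm:generators} gives $\gen{\G \cup \{h\}} \neq \F_0$.
\end{proof}

\section{Examples} \label{sec:examples}

For $f \in \M$, the class $\gen{f}$ is $\M$, or $\F_0$, or a proper subclass of $\F_0$. We illustrate the three cases in turn.

\begin{example}
\cite{CHT} show that $f(x) = \tanh(4x) + \tanh(x/4)$ is not in $\F$, and exhibit a composition with five fixed points. By Theorem \ref{thm:maximal}, its compositions with affine functions approximate every continuous monotone function. The same holds for $x^{1/3}$, and for any strictly increasing continuous function whose derivative vanishes almost everywhere.

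It also holds for $x^3$, since $\F_0$ allows no critical points. Yet $x^3$ belongs to $\F$, and so do all of its compositions with affine functions. A single critical point is thus enough to remove the obstruction to uniform approximation.
\end{example}

\begin{example}
For $a > 0$, the ELU function $f_a$ equals $x$ for $x \geq 0$ and $a(e^x - 1)$ for $x \leq 0$. If $a \neq 1$, it has a corner, so $\gen{f_a} = \M$. If $a = 1$, it lies in $\F_0$ and
\[
\mu_{f_1} = \tfrac12 \delta_0 + \tfrac14 \mathbf{1}_{x<0}\,dx.
\]
Short intervals centred at an atom are spikes, so $\gen{f_1} = \F_0$. In other words, a member of $\M$ is a limit of networks with one standard ELU neuron in each layer exactly when it is nowhere coexpanding and has no critical points. The softsign function $x/(1+|x|)$ has Schwarzian measure $2\delta_0$, and it too generates $\F_0$.

A generator can be real-analytic. Take the density $\exp(-x^2 - x^4\sin^2 x)$. On the interval of length $1/n$ centred at $n\pi$, its mass tends to zero and is concentrated at distance $O(n^{-2})$ from the centre. For each $\eps$, this interval is an $\eps$-spike once $n$ is large.
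\end{example}

\begin{example}
Let $\sigma(x) = 1/(1+e^{-x})$. The following functions lie in $\F_0$, and $\mu_f = \rho\,dx$.
\[
\begin{array}{c|ccccc}
f & \tanh & \sigma & \mathrm{erf} & \arctan & \log(1+e^x) \\ \hline
\rho & 1 & 1/4 & 1+x^2 & (1+x^2)^{-2} & (1-\sigma^2)/4
\end{array}
\]
Each density is continuous, positive, and monotone on either side of $0$. We claim there are no $\eps$-spikes for small $\eps$. If $0 \notin \frac12 J$, then $\rho$ is monotone on $\frac12 J$. One of the two translates of $\eps J$ adjacent to it then has at least as much mass as $\eps J$, so the second inequality in (\ref{eq:spike}) fails. If $0 \in \frac12 J$, the first inequality forces $J$ to be short. Then $\rho$ is nearly constant on $J$, and the second inequality fails again.

By Theorems \ref{thm:generators} and \ref{thm:regular}, these five functions together generate a proper subclass of $\F_0$, made up of $C^2$ functions. No sequence of their compositions with affine functions, of any depth, converges locally uniformly to the ELU function.
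\end{example}

\section{Conclusions}

Nowhere coexpanding functions were introduced through an inequality between derivatives. Theorem \ref{thm:maximal} describes those without critical points with no mention of derivatives: they form the largest proper class in $\M$. It also settles the suggestion of \cite{CHT} for strictly monotone activation functions and one neuron in each layer. Membership of $\F_0$ prevents the approximation of general monotone functions, and nothing else does. By Theorem \ref{thm:generators}, the ELU function is subject to no further restriction, while the usual smooth sigmoids are.

Two matters are left open. The proof of Proposition \ref{prop:four} gives no bound on the depth needed for a given accuracy. Also, Theorem \ref{thm:regular} produces infinite increasing chains of classes inside $\F_0$, and we have not described all such classes.

\begin{thebibliography}{9}

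\bibitem[Agronsky et~al.(1985)]{ABLP}
S.~Agronsky, A.~M. Bruckner, M.~Laczkovich, and D.~Preiss.
\newblock Convexity conditions and intersections with smooth functions.
\newblock {\em Trans. Amer. Math. Soc.}, 289:659--677, 1985.

\bibitem[Cook et~al.(2023)]{CHT}
A.~Cook, A.~Hammerlindl, and W.~Tucker.
\newblock Nowhere coexpanding functions.
\newblock arXiv:2303.12814, 2023.

\bibitem[de~Melo and van Strien(1993)]{dMvS}
W.~de~Melo and S.~van Strien.
\newblock {\em One-Dimensional Dynamics}.
\newblock Springer, 1993.

\bibitem[Duan et~al.(2022)]{DLJC}
Y.~Duan, L.~Li, G.~Ji, and Y.~Cai.
\newblock Vanilla feedforward neural networks as a discretization of dynamical systems.
\newblock arXiv:2209.10909, 2022.

\bibitem[Giblin and Markovic(2006)]{GM}
J.~Giblin and V.~Markovic.
\newblock Classification of continuously transitive circle groups.
\newblock {\em Geom. Topol.}, 10:1319--1346, 2006.

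\bibitem[Kidger and Lyons(2020)]{KL}
P.~Kidger and T.~Lyons.
\newblock Universal approximation with deep narrow networks.
\newblock In {\em Conference on Learning Theory}, 2020. arXiv:1905.08539.

\bibitem[Loewner(1964)]{L64}
C.~Loewner.
\newblock On semigroups in analysis and geometry.
\newblock {\em Bull. Amer. Math. Soc.}, 70:1--15, 1964.

\bibitem[L\"owner(1934)]{L34}
K.~L\"owner.
\newblock \"Uber monotone Matrixfunktionen.
\newblock {\em Math. Z.}, 38:177--216, 1934.

\bibitem[Shin et~al.(2025)]{SKHP}
J.~Shin, N.~Kim, G.~Hwang, and S.~Park.
\newblock Minimum width for universal approximation using squashable activation functions.
\newblock arXiv:2504.07371, 2025.

\end{thebibliography}

\end{document}
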